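# Characterizations of Conditional Mutual Independence: Stability and Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional mutual independency (CMI) $K$ is valid exactly when an entropy expression $J(K)$ vanishes. We ask whether a memoryless finite-alphabet source with small $J(K)$ is close to random variables for which $K$ is valid. Closeness is measured for each variable by Shannon's information distance per symbol, and arbitrary block coding is allowed. The answer is decided by the canonical form of Guo, Yeung and Guo. If $K$ is degenerate, unconditional, or equivalent to a functional dependency, the distance is at most $J(K)$. For every other CMI, including $X_1\perp X_2|X_3$, the worst-case distance subject to $J(K)\le\epsilon$ is $\epsilon^{1/2+o(1)}$ on every fixed alphabet of size at least three. It is infinite if the alphabet sizes are unrestricted. We also determine which Markov random fields and Bayesian networks satisfy the linear bound.

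## I. Introduction

All random variables below take finitely many values, and logarithms are to the base 2. We write $\mathcal N_n=\{1,\ldots,n\}$ and $X_A=(X_i,i\in A)$. A *source* is a tuple $X=(X_1,\ldots,X_n)$, and $X^N=(X_1^N,\ldots,X_n^N)$ denotes $N$ independent copies of it.

**Definition I.1 (CMI [1]).** For subsets $C,Q_1,\ldots,Q_k$ of $\mathcal N_n$, which may overlap, let $K=(C,\langle Q_1,\ldots,Q_k\rangle)$ and
$$J_X(K)=\sum_{j=1}^kH(X_{Q_j}|X_C)-H(X_{Q_1},\ldots,X_{Q_k}|X_C).$$
The CMI $K$ is *valid* for $X$ if $J_X(K)=0$. The sets $Q_j$ are its *blocks*, and it is *unconditional* if $C=\emptyset$. For a finite set $\Pi$ of CMIs, let $J_X(\Pi)=\sum_{K\in\Pi}J_X(K)$.

Independence, conditional independence and functional dependence are all CMIs. Guo, Yeung and Guo [1] used a canonical form to decide when $J_X(K)=0$ implies, or is equivalent to, $J_X(K')=0$. We study what a small nonzero value of $J_X(K)$ means.

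Validity depends only on the information carried by each variable. A natural way to measure a change of the variables is therefore Shannon's distance [2],
$$d(U,V)=H(U|V)+H(V|U).$$

**Definition I.2 (Repair Cost).** An *$(N,r)$-modification* of $X$ is a tuple $Y=(Y_1,\ldots,Y_n)$, jointly distributed with $X^N$, such that $d(X_i^N,Y_i)\le Nr$ for all $i$.

- The *repair cost* $\rho_X(\Pi)$ is the infimum of the $r$ such that, for some $N$, an $(N,r)$-modification has $J_Y(\Pi)=0$.
- The *weak repair cost* $\rho^-_X(\Pi)$ is the infimum of the $r$ such that, for every $\eta>0$ and some $N$ depending on $\eta$, an $(N,r)$-modification has $J_Y(\Pi)\le N\eta$.

Clearly $\rho^-\le\rho$. Each $Y_i$ may have any finite alphabet and may depend on all of $X^N$. Our upper bounds are for $\rho$ and our lower bounds are for $\rho^-$, so every bound holds for both.

We consider two questions.

1. For which CMIs does $J_X(K)$ control the repair cost?
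2. For the other CMIs, how large can the cost be?

**Definition I.3 (Stability).** $\Pi$ is *stable* if $\rho_X(\Pi)\le J_X(\Pi)$ for every source. It is *unstable* if, for every $\epsilon>0$, $\rho_X^-(\Pi)$ is unbounded over the sources with $J_X(\Pi)\le\epsilon$.

These are opposite extremes, but Theorem IV.2 shows that every CMI is of one of the two kinds, and that its canonical form tells which. For an unstable CMI on a fixed alphabet of size at least three, the theorem also gives the exact exponent of the worst-case cost, which is $1/2$.

Earlier work bears on these questions as follows. The information distance per symbol between tuples of random variables was studied by Matveev and Portegies [3]. In relative entropy, the distance from a distribution to the Markov chains equals its conditional mutual information. Ibinson, Linden and Winter [4] showed that this robustness fails for quantum states. In Shannon's distance, we find that it already fails for classical variables.

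The closest positive results are due to Kaced and Romashchenko [5]. They used hashing to make a conditional entropy, or the mutual information of two single variables, vanish asymptotically. For blocks of several variables we need another construction, because each variable must stay close to its own original.

On the negative side, the essentially conditional inequalities collected in [5], including those of Matúš [6], show that certain *pairs* of CMIs are not stable (see Corollary V.1). Each has two premises, and we know of no earlier instability result for a single CMI. If a repair may only add information to the conditioning variable, its cost is governed by Wyner's common information [7]. Our lower bound allows every variable to be recoded arbitrarily.

The proofs use several known ideas: covering by random permutations [8], soft covering [7], the conditionally independent copies of Zhang and Yeung [9], and uncrossing of submodular functions [10]. Our example relies on weak dependence having a first-order effect at a second-order price. This mechanism also underlies the benefit of encoder cooperation in [11].

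Section II collects the tools, and Section III constructs repairs. Section IV proves the lower bound and the characterization. Section V treats sets of CMIs, and Section VI concludes.

## II. Preliminaries

Let $K=(C,\langle Q_1,\ldots,Q_k\rangle)$. Let $\mathbb I$ be the set of indices outside $C$ that lie in at least two blocks. Let $P_1,\ldots,P_t$ be the nonempty sets among the $Q_j\setminus(C\cup\mathbb I)$. If there is only one such set, it is discarded, so $t=0$ or $t\ge2$. The *canonical form* of $K$ is
$$(C,\langle\mathbb I,\mathbb I,P_1,\ldots,P_t\rangle).$$

**Proposition II.1 ([1, Section III]).** $K$ is valid if and only if $X_{\mathbb I}$ is a function of $X_C$ and $X_{P_1},\ldots,X_{P_t}$ are mutually independent given $X_C$.

Thus $t=0$ means that $K$ is equivalent to a functional dependency or is degenerate (always valid).

**Proposition II.2.** $J_X(K)$ does not increase when the blocks are replaced by subsets, and $H(X_{\mathbb I}|X_C)\le J_X(K)$.

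*Proof.* With $R_j=Q_1\cup\cdots\cup Q_{j-1}$, the chain rule gives $J_X(K)=\sum_jI(X_{Q_j};X_{R_j}|X_C)$. This proves the first claim. The $j$th term is at least $H(X_{Q_j\cap R_j}|X_C)$, and the sets $Q_j\cap R_j$ cover $\mathbb I$. ∎

We write $h$ for the binary entropy function and $D(a\|b)$ for the binary divergence. We use Pinsker's inequality, data processing and the method of types as in [12]. The next proposition is standard, and its last part is Fano's inequality.

**Proposition II.3.** The distance $d$ satisfies the triangle inequality, and
$$|H(U_A)-H(V_A)|\le\sum_{i\in A}d(U_i,V_i).\tag{1}$$
If two sequences of length $N$ over a $q$-letter alphabet differ in an expected fraction at most $\gamma\le1/2$ of their positions, their distance is at most $2N(h(\gamma)+\gamma\log q)$.

For $k\ge1$, $J(K)$ is a combination of joint entropies whose coefficients have absolute sum at most $2k$. Hence (1) gives
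$$J_X(K)\le 2kn\,\rho_X^-(K).\tag{2}$$

**Proposition II.4 (Uncrossing).** Let $\varphi$ be a submodular set function and $s_1,\ldots,s_m$ finite sets. Let $L_i$ consist of the elements that lie in at least $i$ of them. Then $\sum_{i=1}^m\varphi(s_i)\ge\sum_{i=1}^m\varphi(L_i)$.

*Proof.* Replace two incomparable sets by their union and intersection. This preserves the multiplicity of every element, does not increase $\sum\varphi(s_i)$, and strictly increases $\sum|s_i|^2$. Repeating the step leads to a chain, which must be $L_1\supseteq\cdots\supseteq L_m$. ∎

## III. Repair of a CMI

We first repair unconditional CMIs by permuting time positions. Functional dependencies are then treated in Theorem III.2.

Fix a source $X$ and a sequence of joint types of length $N$ converging to its distribution. Given $X^N$, choose $\tilde X$ uniformly among the sequences of the $N$th type that are nearest to $X^N$ in Hamming distance. By symmetry, $\tilde X$ is uniform on the type class. So each $\tilde X_A$ is uniform on a type class $\mathcal T_A$ of size $2^{N(H(X_A)+o(1))}$. The expected fraction of changed positions tends to zero, and therefore
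$$d(X_i^N,\tilde X_i)=o(N).\tag{3}$$

**Lemma III.1.** Let $K=(\emptyset,\langle P_1,\ldots,P_t\rangle)$ have disjoint blocks. Let $\theta>0$ and $M=\lceil2^{N(J_X(K)/2+\theta)}\rceil$. There are $t$ lists, each of $M$ permutations of $\mathcal N_N$, with the following property. If $\pi_1,\ldots,\pi_t$ are drawn uniformly from the lists, independently of each other and of $\tilde X$, then the law of $(\pi_j\tilde X_{P_j})_{j\le t}$ is within $o(1)$ of a product law in total variation.

*Proof.* Let $\nu$ be uniform on $\prod_j\mathcal T_{P_j}$, and let $f$ be the density of $(\tilde X_{P_j})_j$ with respect to $\nu$. Choose the list entries $\pi_{j,w}$ independently and uniformly from all permutations. The density of the permuted blocks is
$$g(y)=M^{-t}\sum_{w\in\mathcal N_M^t}f(\pi_{1,w_1}^{-1}y_1,\ldots,\pi_{t,w_t}^{-1}y_t).$$
For fixed $y$, the sequences $\pi_{j,w}^{-1}y_j$ are independent and uniform on their type classes. Each summand thus has mean 1.

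Suppose that $w$ and $w'$ agree exactly on $B\subseteq\mathcal N_t$. The product of their summands has mean equal to the second moment of the marginal density on $B$, namely
$$\Lambda_B=\frac{\prod_{j\in B}|\mathcal T_{P_j}|}{|\mathcal T_{\cup_{j\in B}P_j}|}.$$
We have $\Lambda_B=1$ if $|B|\le1$, and $\Lambda_B\le2^{N(J_X(K)+o(1))}$ in general by Proposition II.2. Such pairs $(w,w')$ form a fraction at most $M^{-|B|}$ of all pairs. Hence
$$\operatorname{Var}g(y)\le2^tM^{-2}2^{N(J_X(K)+o(1))}\to0$$
uniformly in $y$. The expected total variation distance from $\nu$ therefore tends to zero, and suitable lists exist. ∎

The *support* of an unconditional CMI is the union of its blocks.

**Definition III.1.** A list $K_1,\ldots,K_s$ of unconditional CMIs, each with disjoint blocks, is *nested* if, whenever $a<b$, the support of $K_b$ lies in one block of $K_a$ or is disjoint from the support of $K_a$.

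**Theorem III.1.** Every nested list is stable.

*Proof.* Fix $\theta>0$, and take the permutation lists of Lemma III.1, of length $M_a$, for each $K_a$. Start from $\tilde X$ and perform steps $a=1,\ldots,s$. In step $a$, draw a fresh entry from the list of each block of $K_a$ and apply it to all the sequences in that block. Call the result $\hat Y$.

Given the entries applied to index $i$, the sequences $\tilde X_i$ and $\hat Y_i$ determine each other. Hence
$$d(\tilde X_i,\hat Y_i)\le2\sum_a\log M_a\le N\Big(\sum_aJ_X(K_a)+2s\theta+o(1)\Big).\tag{4}$$

Fix $a$. The earlier steps apply one common permutation, independent of $\tilde X$, to the support of $K_a$. This does not change the joint law on that support. Step $a$ then brings this law within $o(1)$ of a product over the blocks. Each later step acts inside one block or outside the support, so it preserves this property.

To obtain exact validity, take $a=s,\ldots,1$ in turn. Use a maximal coupling to replace the law on the support of $K_a$ by the product of its block marginals. Each replacement changes the tuple with probability $o(1)$. It keeps the law within each block and the variables outside the support, so it preserves the validity of $K_b$ for $b>a$.

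The final tuple $Y$ satisfies every $K_a$, and $d(\hat Y_i,Y_i)=o(N)$ by Proposition II.3. Combine this with (3) and (4), and let $\theta\to0$. ∎

**Theorem III.2.** If the canonical form of $K$ has $C=\emptyset$ or $t=0$, then $K$ is stable.

*Proof.* **Case 1.** $C=\emptyset$.

Apply Theorem III.1 to $(\emptyset,\langle P_1,\ldots,P_t\rangle)$, and then replace $Y_i$ by a constant for each $i\in\mathbb I$. For these indices the cost is $H(X_i)$. By Proposition II.2, the cost for every index is at most $J_X(K)$. By Proposition II.1, $K$ is valid for $Y$.

**Case 2.** $C\ne\emptyset$ and $t=0$.

Given $X_C^N$, order the values of $X_{\mathbb I}^N$ by decreasing conditional probability. Let $W$ be the rank of the actual value. Then $W\le1/p(X_{\mathbb I}^N|X_C^N)$, and $W$ takes $2^{O(N)}$ values. Comparison with the law proportional to $1/w$ gives
$$H(W)\le E\log W+O(\log N)\le NH(X_{\mathbb I}|X_C)+O(\log N).$$
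Append $W$ to $X_c^N$ for one $c\in C$, and leave the other variables unchanged. This makes $K$ valid, at a cost of at most $J_X(K)+o(1)$ by Proposition II.2. ∎

For an arbitrary CMI, a repair with $N=1$ gives a weaker bound.

**Proposition III.1.** If all alphabets have size at most $q$ and $J_X(K)\le\epsilon\le1/4$, then
$$\rho_X(K)\le2h(\sqrt\epsilon)+2\sqrt\epsilon\log q.$$

*Proof.* Replace $X_{\mathbb I}$ by its most probable value given $X_C$. Since $1-p\le-\log p$, this changes it with probability at most $H(X_{\mathbb I}|X_C)\le\epsilon$.

Given $X_C$, couple $(X_{P_j})_j$ maximally with the product of its conditional marginals. By Pinsker's inequality and Proposition II.2, this changes it with probability at most $\sqrt\epsilon$. Now apply Propositions II.1 and II.3. ∎

## IV. Instability of a CMI

In this section we show that, for all the remaining CMIs, block coding cannot improve the exponent in Proposition III.1. One family of sources suffices.

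**Example IV.1.** Let $0<\beta\le1/4$. Let $X_3$ be a uniform bit. Independently of it, let $E_1,E_2$ be uniform bits with
$$\Pr\{E_1=E_2=1\}=\tfrac14+\beta.$$
For $i=1,2$, let $X_i=X_3$ if $E_i=1$, and let $X_i$ be an erasure symbol otherwise. Then
$$I(X_1;X_2|X_3)=I(E_1;E_2)\le\log(1+16\beta^2)\le24\beta^2,\tag{5}$$
$$H(X_1,X_2)=H(E_1,E_2)+\tfrac34-\beta\le\tfrac{11}4-\beta.\tag{6}$$

Thus conditional independence is violated to second order in $\beta$, while the joint entropy falls below $11/4$ to first order. Lemmas IV.1 to IV.3 show that nearly unbiased, conditionally independent erasures cannot produce such a deficit. A repair may recode $X_3^N$, so we must allow the two erasure patterns to act on different, arbitrarily coupled strings.

**Definition IV.1.** A *configuration* consists of

- a random variable $G$;
- two functions $\mathbf A,\mathbf B$ of $G$, each uniformly distributed on $\{0,1\}^N$;
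- two random subsets $S,T$ of $\mathcal N_N$, jointly distributed with $G$.

Its *densities* are $u=E|S|/N$ and $v=E|T|/N$. Its *bias* and *deficit* are
$$\kappa(S,T)=h(u)+h(v)-\tfrac1NH(S,T|G),$$
$$\Delta(S,T)=u+v-uv-\tfrac1NH(\mathbf A_S,\mathbf B_T|S,T).$$

Let $R_{a,b}$ be the law under which each position lies in $S$ with probability $a$ and in $T$ with probability $b$, all independently. Expanding the divergence gives
$$\tfrac1ND(P_{S,T|G}\,\|\,R_{a,b}\,|\,P_G)=\kappa(S,T)+D(u\|a)+D(v\|b).\tag{7}$$

Let $\Phi(\delta,\eta)$ be the supremum of $\Delta$ over all $N$ and all configurations with $\kappa\le\delta$ and $I(S;T|G)\le N\eta$. It is nondecreasing in both arguments. It is at most 1, and taking $S=T=\emptyset$ shows that it is nonnegative. Put
$$\Phi(\delta)=\lim_{\eta\downarrow0}\Phi(\delta,\eta).$$

When $\kappa=0$, two applications of Shearer's lemma [13] give $\Delta\le0$. We need a version of this fact with an almost linear error term.

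**Lemma IV.1.** Every configuration satisfies $\Delta\le\min\{u,1-u,v,1-v\}+\kappa$.

*Proof.* Since $H(S,T)\le N(h(u)+h(v))$, we have $I(S,T;G)\le N\kappa$. Hence
$$H(\mathbf A_S|S,T)\ge H(\mathbf A|S,T)-N(1-u)\ge N(u-\kappa).$$
This gives $\Delta\le v(1-u)+\kappa$. By symmetry, $\Delta\le u(1-v)+\kappa$. ∎

The next lemma is the main step. It replaces a configuration by $m^2$ configurations whose bias is at most about $m$ times larger. Lemma IV.1 disposes of all but roughly a fraction $1/m$ of them.

**Lemma IV.2.** For $0<\delta\le1/2$ and every integer $m\ge1$,
$$\Phi(\delta)\le\frac{9\log(1/\delta)}m\,\Phi(2m\delta)+6m\delta.$$

*Proof.* Take a configuration with $\kappa\le\delta$ and $I(S;T|G)\le N\eta$, where $\eta\le\delta/m$.

**Step 1: Copies.** Given $(G,S)$, draw $T_1,\ldots,T_m$ independently from $P_{T|G,S}$, and call this tuple $T^m$. Given $(G,T^m)$, draw $S_1,\ldots,S_m$ independently from $P_{S|G,T^m}$. Every triple $(G,S_i,T_j)$ has the law of $(G,S,T)$. Mutual information is subadditive over conditionally independent outputs, so
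$$I(S;T^m|G)\le mN\eta,\qquad I(S^m;T^m|G)\le m^2N\eta.\tag{8}$$

Put $\xi=(S^m,T^m)$. Then
$$\begin{aligned}H(\xi|G)&=H(T^m|G)+mH(S|G,T^m)\\&\ge mH(T|G,S)+mH(S|G)-m^2N\eta\\&=mH(S,T|G)-m^2N\eta.\end{aligned}$$
Each $S_i$ has density $u$ and each $T_j$ has density $v$. It follows that
$$I(\xi;G)\le D(P_{\xi|G}\,\|\,R_{u,v}^{\otimes m}\,|\,P_G)\le N(m\delta+m^2\eta)\le2mN\delta.\tag{9}$$

**Step 2: Uncrossing.** Let $L_i$ be the set of positions lying in at least $i$ of $S_1,\ldots,S_m$. Define $M_j$ from $T_1,\ldots,T_m$ in the same way. Let $u_i$ and $v_j$ be the densities of $L_i$ and $M_j$. Then $\sum_iu_i=mu$ and $\sum_jv_j=mv$.

For each value $x$ of $\xi$, the function $H(\mathbf A_s,\mathbf B_{s'}|\xi=x)$ is submodular in $s$ and in $s'$. Applying Proposition II.4 in each argument gives
$$m^2H(\mathbf A_S,\mathbf B_T|S,T)\ge\sum_{i,j}H(\mathbf A_{S_i},\mathbf B_{T_j}|\xi)\ge\sum_{i,j}H(\mathbf A_{L_i},\mathbf B_{M_j}|\xi).$$
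Since $(L_i,M_j)$ is a function of $\xi$,
$$H(\mathbf A_{L_i},\mathbf B_{M_j}|L_i,M_j)-H(\mathbf A_{L_i},\mathbf B_{M_j}|\xi)\le I(G;\xi|L_i,M_j)\le I(G;\xi).$$
The average of $u_i+v_j-u_iv_j$ over $i,j$ is $u+v-uv$. Together with (9), this yields
$$\Delta(S,T)\le\frac1{m^2}\sum_{i,j}\Delta(L_i,M_j)+2m\delta.\tag{10}$$

**Step 3: The new configurations.** Let
$$a_i=\Pr\{\mathrm{Bin}(m,u)\ge i\},\qquad b_j=\Pr\{\mathrm{Bin}(m,v)\ge j\}.$$
The map $\xi\mapsto(L_i,M_j)$ sends $R_{u,v}^{\otimes m}$ to $R_{a_i,b_j}$. By data processing, (7) and (9),
$$\kappa(L_i,M_j)+D(u_i\|a_i)+D(v_j\|b_j)\le2m\delta.\tag{11}$$
Also $I(L_i;M_j|G)\le m^2N\eta$ by (8). Thus every pair $(i,j)$ satisfies
$$\Delta(L_i,M_j)\le\Phi(2m\delta,m^2\eta).\tag{12}$$

Put $z=\sqrt{m\log(1/\delta)}\ge1$. Call $(i,j)$ *central* if $|i-mu|<z$ and $|j-mv|<z$. There are at most $(2z+1)^2\le9z^2$ central pairs.

Suppose that $|i-mu|\ge z$. By Hoeffding's inequality [14], one of $a_i$ and $1-a_i$ is at most $e^{-2z^2/m}\le\delta$. The variational inequality $D(P\|Q)\ge E_Pf-\log E_Q2^f$, applied to an indicator, gives
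$$u_i\le D(u_i\|a_i)+\log(1+a_i)\le D(u_i\|a_i)+2a_i.$$
The same holds for $1-u_i$ and $1-a_i$. Hence $\min\{u_i,1-u_i\}\le D(u_i\|a_i)+2\delta$. Lemma IV.1 and (11) now give
$$\Delta(L_i,M_j)\le2m\delta+2\delta\le4m\delta.\tag{13}$$
The case $|j-mv|\ge z$ is symmetric.

In (10), use (12) for the central pairs and (13) for the others. We obtain
$$\Phi(\delta,\eta)\le\frac{9\log(1/\delta)}m\,\Phi(2m\delta,m^2\eta)+6m\delta.$$
Letting $\eta\downarrow0$ proves the lemma. ∎

**Lemma IV.3.** For every $0\le\alpha<1$ there is a constant $c_\alpha$ such that $\Phi(\delta)\le c_\alpha\delta^\alpha$ for all $\delta>0$.

*Proof.* Since $\Phi\le1$, the claim holds for $\alpha=0$, and only $\delta\le1/2$ needs attention. Suppose that it holds for some $\alpha<1$. Apply Lemma IV.2 with
$$m=\big\lceil\delta^{-(1-\alpha)/(2-\alpha)}\big\rceil.$$
Both $m\delta$ and $m^{\alpha-1}\delta^\alpha$ are $O(\delta^{1/(2-\alpha)})$. Therefore
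$$\Phi(\delta)=O\big(\delta^{1/(2-\alpha)}\log(1/\delta)\big),$$
and the claim holds for every exponent below $1/(2-\alpha)$. The supremum $\alpha^*\le1$ of the exponents in $[0,1)$ for which it holds thus satisfies $\alpha^*\ge1/(2-\alpha^*)$. This forces $\alpha^*=1$. ∎

We now apply these lemmas to repairs. Let the canonical form of $K$ have $C\ne\emptyset$ and $t\ge2$. Relabel the indices so that $1\in P_1$, $2\in P_2$ and $3\in C$. Extend the source of Example IV.1 by taking $X_4,\ldots,X_n$ constant.

**Theorem IV.1.** This source satisfies $J_X(K)\le24\beta^2$. For every $0<\alpha<1$ there is a constant $c>0$, depending only on $\alpha$ and $n$, such that
$$\rho^-_X(K)\ge c\,\beta^{1/\alpha}.$$

*Proof.* Each of the indices 1 and 2 lies in exactly one block, and these two blocks are different. So $J_X(K)=I(X_1;X_2|X_3)$, and (5) gives the first claim.

For the second claim we may assume $\rho_X^-(K)<1$. Let $\rho^-_X(K)<r\le1$ and $0<\eta\le r$. Take an $(N,r)$-modification $Y$ with $J_Y(K)\le N\eta$, and put $W=Y_C$. For $i\in C$, the variable $X_i^N$ is either $X_3^N$ or a constant. This and Proposition II.2 give
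$$H(W|X_3^N)\le nNr,\qquad I(Y_1;Y_2|W)\le N\eta.\tag{14}$$

Identify $E_1^N$ and $E_2^N$ with subsets of $\mathcal N_N$. Given $(Y_1,Y_2,W)$, draw independently

- $(S,\mathbf A)$ from the conditional law of $(E_1^N,X_3^N)$ given $(Y_1,W)$;
- $(T,\mathbf B)$ from the conditional law of $(E_2^N,X_3^N)$ given $(Y_2,W)$.

With $G=(W,\mathbf A,\mathbf B)$, this is a configuration with $u=v=1/2$. By the chain rule, data processing and (14),
$$I(S;T|G)\le I(S,\mathbf A;T,\mathbf B|W)\le N\eta.\tag{15}$$

We first bound its bias. Using (15), the equalities $H(S|\mathbf A)=H(T|\mathbf B)=N$, and (14), we have
$$\begin{aligned}H(S,T|G)&=H(S,\mathbf A,T,\mathbf B|W)-H(\mathbf A,\mathbf B|W)\\&\ge H(S|\mathbf A,W)+H(T|\mathbf B,W)-N\eta\\&\ge2N-2nNr-N\eta.\end{aligned}$$
Thus $\kappa\le3nr$.

We next bound its deficit. Put $X_1^*=(S,\mathbf A_S)$ and $X_2^*=(T,\mathbf B_T)$. For $i=1,2$, the pair $(X_i^*,Y_i)$ has the law of $(X_i^N,Y_i)$. By (6),
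$$\begin{aligned}H(X_1^*,X_2^*)&\le H(Y_1,Y_2)+H(X_1^N|Y_1)+H(X_2^N|Y_2)\\&\le NH(X_1,X_2)+d(X_1^N,Y_1)+d(X_2^N,Y_2)\\&\le N\big(\tfrac{11}4-\beta+2r\big).\end{aligned}$$
Since $H(S,T)\ge H(S,T|G)=N(2-\kappa)$, it follows that
$$H(\mathbf A_S,\mathbf B_T|S,T)\le N\big(\tfrac34-\beta+2r+\kappa\big).$$
Therefore $\Delta\ge\beta-2r-\kappa$, and so $\beta\le\Phi(3nr,\eta)+5nr$.

Let $\eta\downarrow0$ and apply Lemma IV.3. Since $r\le1$, we get $\beta\le(3c_\alpha+5)\,n\,r^\alpha$. Finally, let $r\downarrow\rho_X^-(K)$. ∎

The characterization follows by combining the bounds.

**Theorem IV.2.** Let $K$ be a CMI with $k$ blocks and canonical form $(C,\langle\mathbb I,\mathbb I,P_1,\ldots,P_t\rangle)$.

1. If $C=\emptyset$ or $t=0$, then $K$ is stable, and every source satisfies
$$\rho^-_X(K)\le\rho_X(K)\le J_X(K)\le2kn\,\rho^-_X(K).$$
2. If $C\ne\emptyset$ and $t\ge2$, then $K$ is unstable. Moreover, fix $q\ge3$ and consider the sources with alphabets of size at most $q$ and $J_X(K)\le\epsilon$. The suprema of $\rho_X(K)$ and of $\rho^-_X(K)$ over these sources are both $\epsilon^{1/2+o(1)}$ as $\epsilon\to0$.

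*Proof.* Part 1 is Theorem III.2 together with (2).

In part 2, Proposition III.1 gives the upper bound on a fixed alphabet. Theorem IV.1, with $\beta=\sqrt{\epsilon/24}$ and $\alpha$ arbitrarily close to 1, gives the lower bound.

To prove instability, fix $\epsilon>0$ and put $l=\lfloor\epsilon/(24\beta^2)\rfloor$. Regard $l$ independent copies of the source in Theorem IV.1 as a single source $X'$. Then $J_{X'}(K)\le\epsilon$. An $(N,r)$-modification of $X'$ is an $(lN,r/l)$-modification of $X$. Taking $\alpha=2/3$, we get
$$\rho^-_{X'}(K)\ge l\,\rho^-_X(K)\ge c\,l\,\beta^{3/2},$$
which tends to infinity as $\beta\to0$. ∎

## V. Sets of CMIs

The last paragraph of the preceding proof also applies to a set $\Pi$. It shows that $\Pi$ is unstable whenever there are sources, for all small $\beta$, with
$$J_X(\Pi)=O(\beta^2)\quad\text{and}\quad\rho_X^-(\Pi)=\Omega(\beta^{3/2}).\tag{16}$$

The *Markov random field* of an undirected graph on $\mathcal N_n$ has one CMI for each $C\subseteq\mathcal N_n$. Its blocks are the components that remain when $C$ is deleted.

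**Theorem V.1.** A Markov random field is stable if its graph is a disjoint union of complete graphs, and is unstable otherwise.

*Proof.* In the first case the field is equivalent to its member with $C=\emptyset$, and Theorem III.2 applies.

Otherwise the graph has an induced path, say $1-3-2$. Use Example IV.1, with all other variables constant. A member with $3\in C$ has $J\le24\beta^2$. For a member with $3\notin C$, the nonconstant variables outside $C$ lie in one component, so $J=0$. Theorem IV.1, applied to the member with $C=\mathcal N_n\setminus\{1,2\}$, now gives (16). ∎

Next consider a directed acyclic graph with topological order $1,\ldots,n$ and parent sets $\mathrm{pa}(i)$. Its *Bayesian network* $\Pi$ consists of the CMIs $(\mathrm{pa}(i),\langle\{i\},\mathcal N_{i-1}\setminus\mathrm{pa}(i)\rangle)$, so that
$$J_X(\Pi)=\sum_iH(X_i|X_{\mathrm{pa}(i)})-H(X).\tag{17}$$

**Theorem V.2.** A Bayesian network is unstable if its graph has an induced subgraph $a\to c\to b$ or $a\leftarrow c\to b$. Otherwise it is stable.

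*Proof.* Suppose that such a subgraph exists. We may assume $a<b$. Place the variables $X_1,X_2,X_3$ of Example IV.1 at $a,b,c$, and constants elsewhere. By (17) and (5), $J_X(\Pi)\le24\beta^2$. Theorem IV.1 applies to the CMI of vertex $b$, and (16) follows.

Suppose that there is no such subgraph. Then the edge relation is transitive, and any two children of a vertex are adjacent. Hence any two of the sets $F_i=\{i\}\cup\mathrm{pa}(i)$ are disjoint or comparable by inclusion. These sets are also distinct.

The maximal sets $F_a$ properly contained in $F_i$ partition $\mathrm{pa}(i)$. Let $K_i$ be the unconditional CMI with these blocks. Let $K_0$ have as blocks the maximal sets among all the $F_a$. The list $K_0,K_n,\ldots,K_1$ is nested, and each $F_a$ is a block of exactly one member. For every source, therefore,
$$\sum_{i=0}^nJ_X(K_i)=\sum_aH(X_{F_a})-\sum_iH(X_{\mathrm{pa}(i)})-H(X)=J_X(\Pi).$$
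Theorem III.1 now shows that $\Pi$ is stable. ∎

Two stable CMIs can form an unstable set.

**Example V.1.** Let $K_1=(\{3,4\},\langle\{2\},\{2\}\rangle)$, a functional dependency, and let $K_2=(\emptyset,\langle\{1,3\},\{4\}\rangle)$. Both are stable. Every tuple $Y$ satisfies
$$I(Y_1;Y_2|Y_3)\le H(Y_2|Y_3,Y_4)+I(Y_1;Y_4|Y_3)\le J_Y(K_1)+J_Y(K_2).$$
So a weak repair of the pair is also a weak repair of $X_1\perp X_2|X_3$. Extend Example IV.1 by $X_4=E_2$. Then $J_X(K_1)=0$ and $J_X(K_2)\le24\beta^2$. By Theorem IV.1 and (16), the set $\{K_1,K_2\}$ is unstable.

Finally, stability has a consequence for constrained information inequalities.

**Corollary V.1.** Let $\Pi$ be stable. Suppose that $\sum_Ac_AH(X_A)\ge0$ whenever $\Pi$ is valid. Then every source satisfies
$$\sum_Ac_AH(X_A)+\lambda J_X(\Pi)\ge0,\qquad\text{where }\lambda=\sum_A|A|\,|c_A|.$$

*Proof.* For $r>J_X(\Pi)$, take an $(N,r)$-modification for which $\Pi$ is valid. The hypothesis and (1) give $\sum_Ac_AH(X_A)\ge-\lambda r$. Let $r\downarrow J_X(\Pi)$. ∎

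In the terminology of [5], no essentially conditional inequality has as its only premise a single unconditional CMI, or a nested list of them.

## VI. Conclusion and Discussion

The formalism of [1] treats independence, functional dependence and conditional independence alike, but they behave differently when they hold only approximately. For the first two, $J(K)$ equals the repair cost up to a constant factor. For the third, it gives no bound that is independent of the alphabets. On a fixed alphabet of size at least three, it gives a bound with exponent $1/2$ and no better.

We have not settled the following points.

- Theorem IV.2 determines the exponent, but not the factor $\epsilon^{o(1)}$. Its lower bound also does not cover binary alphabets.
- For an unstable CMI and fixed $\epsilon$, the product sources in its proof have cost at least $(\log q)^{1/2-o(1)}$, where $q$ is their alphabet size. We do not know whether the cost can have the order of the trivial upper bound $\log q$.
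- We do not know whether the conclusion of Corollary V.1 holds, with some $\lambda$, for a single unstable CMI. Theorem IV.2 does not decide this, because two sources can have nearly equal entropies without being close in information distance.
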